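# The Twenty Frequencies That Determine the Spectral Tail of an Isotropic Gaussian Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let an isotropic Gaussian random field on $\mathbb R^d$ have a spectral density $f$ comparable to $(1+|\lambda|)^{-\theta}$, with a matching gradient bound and $\theta$ known. If $f(\lambda)\sim c|\lambda|^{-\theta}$, the local Whittle estimator built from the Fourier frequencies near one non-zero frequency $\mu$ converges to $c$ under fixed-domain asymptotics. We ask whether the converse holds. Up to symmetry, and counting all dimensions together, it holds for every $\theta>d$ at exactly twenty frequencies. At $\mu=(\pi/2,\dots,\pi/2)$ it does so exactly when $d\in\{1,2,4,8\}$. At any frequency outside the list, for a dense set of $\theta$ in some interval $(d,d+\delta)$, there is a log-periodic spectral density with no power tail that imitates a Matérn density. On an $m^d$ grid with bandwidth $m^{-\gamma}$, $d/(d+2)<\gamma<1$, the two give asymptotically indistinguishable Fourier coefficients near $\mu$. The proof finds all non-zero shifts of $\mathbb Z^d$ whose Epstein zeta function has no zero in its half-plane of absolute convergence.

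*Keywords:* aliasing, Epstein zeta function, fixed-domain asymptotics, Gaussian random fields, Tauberian theorem, Whittle likelihood

## 1. Introduction

Let $Z$ be a centered stationary Gaussian random field on $\mathbb R^d$ with spectral density $f$, so that
$$\operatorname{cov}\{Z(s+x),Z(s)\}=\int_{\mathbb R^d}e^{i\lambda\cdot x}f(\lambda)\,d\lambda .$$
A standard description of its small-scale behavior is
$$f(\lambda)\sim c|\lambda|^{-\theta}\quad\text{as }|\lambda|\to\infty,\qquad\theta>d.\tag{1}$$
Wu, Lim and Xiao (2013), henceforth WLX, estimate $c$ or $\theta$ from gridded data using only the Fourier frequencies near a fixed $\mu\ne0$. They take $\mu=(\pi/2)\mathbf 1_d$ for convenience and remark that other choices work equally well. They read their results as showing that local information in frequency suffices for the tail, by analogy with the screening effect of Stein (2002).

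We ask the reverse question. Suppose their estimator $\hat c$ converges as the grid is refined. Must (1) hold? For isotropic $f$ comparable to a power law, with a matching gradient bound, the answer depends on the arithmetic of $\mu$. We determine all frequencies at which it is affirmative for every $\theta$.

The next two subsections explain the mechanism and review earlier work. Section 2 fixes the setting, Section 3 states the results, and Section 4 examines the frequency used by WLX. Section 5 is a discussion, and the proofs are in the Appendices.

### 1.1. Aliasing and the tail of the spectral density

On a grid of spacing $1/m$, the frequency $\mu=2\pi a$ receives power from all the frequencies $2\pi m(Q+a)$, $Q\in\mathbb Z^d$. A component $|\lambda|^{-s}$ of $f$ is therefore multiplied by
$$\zeta_a(s)=\sum_{Q\in\mathbb Z^d}|Q+a|^{-s},\qquad\operatorname{Re}s>d.\tag{2}$$
For real $s$ this is positive, and it is the sum that appears in the objective function of WLX. If $\zeta_a(\theta+it)=0$, however, the component $|\lambda|^{-\theta}\cos(t\log|\lambda|)$ cancels at $\mu$ on every grid. The question thus leads to the complex zeros of (2).

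### 1.2. Related works

The fixed-domain theory of periodograms goes back to Stein (1995) and Lim and Stein (2008). Later work on tail parameters includes Wu and Lim (2016), Loh, Sun and Wen (2021), and the joint likelihood theory of Simas and Wallin (2026). All of these take a power tail as a hypothesis.

The link between converse statements and a non-vanishing transform is due to Wiener (1932). Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009) developed it for inverse problems of regular variation, with log-periodic counterexamples. Theorem 1 below adapts their idea to aliasing and adds a total variation bound.

Davenport and Heilbronn (1936) found zeros of Hurwitz and binary Epstein zeta functions in the half-plane of absolute convergence. Cassels (1961) treated Hurwitz functions with algebraic irrational parameter; see also Chatterjee and Gun (2014) and Zaghloul (2018). Saias and Weingartner (2009), Booker and Thorne (2014) and Righetti (2016) treat combinations of Euler products. Rational shifts with $d\le2$ are within the scope of those methods, and Nakamura (2017) considers $d=1$ with $a$ rational or transcendental.

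We know of no earlier classification for $d\ge3$, or for algebraic irrational shifts of $\mathbb Z^d$. In these cases (2) is in general not a finite combination of Euler products. We borrow Bohr's passage to twisted series, as these authors do. For irrational shifts we replace Cassels' argument with prime ideals by a twist coming from a field embedding. For rational shifts we combine winding numbers with a count of products of two primes.

## 2. Preliminaries

Fix $\theta>d$, and write $\mathcal F_\theta$ for the class of spectral densities that satisfy the following.

**Assumption 1.**

(A) $f(\lambda)$ depends only on $|\lambda|$.

(B) For large $|\lambda|$, $f$ is continuously differentiable and $|\nabla f(\lambda)|\le C|\lambda|^{-\theta-1}$.

(C) $f(\lambda)\asymp(1+|\lambda|)^{-\theta}$ on $\mathbb R^d$.

Parts (B) and (C) are among the conditions of WLX. We do not assume (1).

Let $\Delta_m$ be the discrete Laplacian with step $1/m$, and fix an integer $\tau\ge1$ with $4\tau>\theta-1$. The data are $Y(n)=\Delta_m^\tau Z(n/m)$ for $n\in T_m=\{1,\dots,m\}^d$. Their spectral density is $m^{d-\theta}s_m$, where
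$$s_m(\lambda)=\Big\{\sum_j4\sin^2\frac{\lambda_j}2\Big\}^{2\tau}m^\theta\sum_{Q\in\mathbb Z^d}f\{m(\lambda+2\pi Q)\}.$$
Let $g_\theta(\lambda)$ be the same expression with $f$ replaced by $|\cdot|^{-\theta}$. It does not depend on $m$.

By symmetry we take $\mu=2\pi a$ with $a\in[0,\frac12]^d\setminus\{0\}$, and we identify vectors that differ by a permutation. Choose $J\in\mathbb Z^d$ with $2\pi J/m=\mu+O(1/m)$, and a bandwidth $h=\mathfrak Cm^{-\gamma}$ with $\mathfrak C>0$ and $0<\gamma<1$. Put
$$\mathcal K=\{K\in\mathbb Z^d:\max_j|2\pi K_j/m|\le h\},\qquad\omega_K=2\pi(J+K)/m.$$
The *window* $\mathbf D_m$ is the vector of the coefficients
$$D_m(K)=(2\pi m)^{-d/2}\sum_{n\in T_m}Y(n)e^{-i\omega_K\cdot n},\qquad K\in\mathcal K.$$
Take weights $0\le W(K)\le C/|\mathcal K|$ that sum to one; the kernel weights of WLX qualify. Their estimator of $c$ is
$$\hat c=\sum_{K\in\mathcal K}W(K)\,\frac{m^{\theta-d}|D_m(K)|^2}{g_\theta(\omega_K)}.$$

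We call $\mu$ *tail-determining* if, for every $\theta>d$, $f\in\mathcal F_\theta$ and $c>0$, the convergence $\hat c\xrightarrow{p}c$ implies (1).

## 3. Main Results

For $c>0$, $0<\epsilon<1$ and real $t\ne0$, consider
$$f_0(\lambda)=c(1+|\lambda|^2)^{-\theta/2},\qquad f_t(\lambda)=f_0(\lambda)\Big[1+\epsilon\cos\Big\{\frac t2\log(1+|\lambda|^2)\Big\}\Big].$$
Both belong to $\mathcal F_\theta$. The first is a Matérn density. For the second, $|\lambda|^\theta f_t(\lambda)$ oscillates between the limits $c(1-\epsilon)$ and $c(1+\epsilon)$.

**Theorem 1.** *Fix $a$ and $\theta>d$ in the setting of Section 2.*

*(a) Suppose $\zeta_a(\theta+it)\ne0$ for all real $t$. Then for $f\in\mathcal F_\theta$, we have $\hat c\xrightarrow{p}c$ if and only if (1) holds.*

*(b) Suppose $\zeta_a(\theta+it)=0$. Then $\hat c\xrightarrow{p}c$ under $f_t$. If moreover $\gamma>d/(d+2)$, the total variation distance between the laws of $\mathbf D_m$ under $f_0$ and $f_t$ is*
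$$O\big(m^{\{d-\gamma(d+2)\}/2}\log m\big)\longrightarrow0.$$

*(c) Suppose $\inf_t|\zeta_a(\theta+it)|=0$. Then for every $\eta>0$ there is $t\ne0$ such that $\mathbb P(|\hat c-c|>\eta)\to0$ under $f_t$.*

**Remark 1.** The range $d/(d+2)<\gamma<1$ is the one in Theorems 2–4 of WLX. In case (b), their limit laws for $\hat c$ and $\hat\theta$ therefore hold unchanged for a field that has no tail constant. No test based on $\mathbf D_m$ can detect the difference.

The next theorem decides which case occurs.

**Table 1.** The twenty values of $a=\mu/2\pi$.

| $d$ | $a$ |
|---|---|
| 1 | $\frac12,\ \frac13,\ \frac14,\ \frac16$ |
| 2 | $(\frac12,0),\ (\frac12,\frac12),\ (\frac14,\frac14),\ (\frac25,\frac15),\ (\frac3{10},\frac1{10})$ |
| 4 | $(\frac12,\frac12,0,0),\ \frac12\mathbf 1_4,\ \frac14\mathbf 1_4,\ (\frac13,\frac13,\frac13,0),\ (\frac12,\frac16,\frac16,\frac16)$ |
| 6 | $(\frac12,\frac12,0,0,0,0),\ (\frac12,\frac12,\frac12,\frac12,0,0),\ (\frac12,\frac14,\frac14,\frac14,\frac14,0)$ |
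| 8 | $(\frac12,\frac12,\frac12,\frac12,0,0,0,0),\ \frac12\mathbf 1_8,\ \frac14\mathbf 1_8$ |

**Theorem 2.** *Let $d\ge1$ and $a\in[0,\frac12]^d\setminus\{0\}$.*

*(a) If $a$ is in Table 1, then $\zeta_a$ has no zero with $\operatorname{Re}s>d$.*

*(b) Otherwise there is $\delta>0$ such that $\inf_t|\zeta_a(\theta+it)|=0$ for every $\theta\in(d,d+\delta)$. The real parts of the zeros of $\zeta_a$ are dense in this interval.*

Theorems 1 and 2 together answer our question.

**Corollary 1.** *The frequency $2\pi a$ is tail-determining if and only if $a$ is in Table 1. In particular, $(\pi/2)\mathbf 1_d$ is tail-determining if and only if $d\in\{1,2,4,8\}$. No frequency is tail-determining when $d=3,5,7$ or $d\ge9$.*

**Remark 2.** The exponents in Theorem 1(b) form a countable set. For $a$ outside the table, however, Theorem 1(c) applies to every $\theta\in(d,d+\delta)$. Throughout that interval, an oscillation of fixed size in the tail can have an arbitrarily small effect on $\hat c$.

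A second frequency almost always restores the converse.

**Theorem 3.** *Fix $a$. For almost every $a'\in(0,\frac12)^d$, the following holds for all $\theta>d$ and $f\in\mathcal F_\theta$. If the estimators at $2\pi a$ and $2\pi a'$ both converge in probability to $c$, then (1) holds.*

**Remark 3.** In Theorem 1(b), choose $a'$ with $\zeta_{a'}(\theta+it)\ne0$. By Lemma 7 and (B.3), the estimator at $2\pi a'$ has different limits under $f_0$ and $f_t$ along a subsequence. So the two fields have mutually singular laws on any neighborhood of the unit cube. The information is present in the data and is lost by the window.

## 4. Examples

For $\mu=(\pi/2)\mathbf 1_d$ we have
$$\zeta_a(s)=4^s\sum_{n\in\{1,3,5,\dots\}^d}|n|^{-s}.$$
The values $|n|^2$ are all congruent to $d$ modulo 8, and they include $d$ and $d+8$. Lemma 4 shows that, in the absence of zeros, the smallest value must divide all the others. This says that $d$ divides 8, which explains the dimensions in Corollary 1.

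For $d=3$ the exceptional exponents can be located by hand. The values $|n|^2=3,11,19,27,35,43,51,59$ have multiplicities $1,3,3,4,6,3,6,9$. At $s=4$ the first term of the sum is $1/9$, and the next seven values contribute less than $0.051$.

The function $|x|^{-4}$ is subharmonic away from the origin, and the unit balls around the points $n$ are disjoint and lie in the positive octant. The remaining terms therefore contribute at most $3/\{8(\sqrt{67}-1)\}<0.053$. Hence the first term dominates whenever $\operatorname{Re}s\ge4$.

So in three dimensions the converse holds at this frequency for all $\theta\ge4$. It fails for infinitely many $\theta\in(3,4)$, that is, for fields rougher than the exponential model.

## 5. Discussion

Every non-zero frequency gives a consistent estimator when (1) is true. Within $\mathcal F_\theta$, only the twenty in Table 1 allow (1) to be deduced from convergence for all $\theta$. Theorem 3 suggests comparing estimates from two frequencies when the power law is itself in doubt.

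Some restriction such as isotropy is needed for $d\ge2$, since $s_m(\mu)$ involves $f$ on only countably many rays. The total variation bound concerns one grid at a time, and does not cover procedures that pool windows from several grids. We have no explicit value for $\delta$, and we have not studied sampling lattices other than $\mathbb Z^d$.

## Appendix A. The properties of $\zeta_a(s)$

Implied constants may depend on $a$ and $d$. Let $\chi$ be a unitary character of a countable multiplicative subgroup of $(0,\infty)$ containing all the $|Q+a|^2$, and put
$$\zeta_{a,\chi}(s)=\sum_Q\chi(|Q+a|^2)\,|Q+a|^{-s}.$$
Call $\theta>d$ *critical* if some $\zeta_{a,\chi}$ has a zero with real part $\theta$. The first lemma is Bohr's classical argument.

**Lemma 1.** *If $\theta$ is critical, then $\inf_t|\zeta_a(\theta+it)|=0$, and $\theta$ is a limit of real parts of zeros of $\zeta_a$.*

*Proof.* Kronecker's theorem gives $t_n$ with $|Q+a|^{-it_n}\to\chi(|Q+a|^2)$ for each $Q$. Hence $\zeta_a(s+it_n)\to\zeta_{a,\chi}(s)$ locally uniformly. The limit is not identically zero, since the shortest vectors dominate for large real $s$. Apply Hurwitz's theorem. ∎

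### A.1. Irrational shifts

**Lemma 2.** *If $a\notin\mathbb Q^d$, then every $\theta$ sufficiently close to $d$ is critical.*

*Proof.* **Step 1: the characters.** Say $a_1\notin\mathbb Q$. There is an embedding $\iota:\mathbb Q(a_1,\dots,a_d)\to\mathbb C$ with $\operatorname{Re}\iota(a_1)\ne a_1$. Indeed, a transcendental $a_1$ can be sent to $a_1+1$. The conjugates of an algebraic $a_1$ cannot all have real part $a_1$, because their sum is rational. In either case the embedding extends to the whole field.

For real $t$, the map $\chi_t(x)=|\iota(x)/x|^{it}$ is a character. Write $\chi_t(|Q+a|^2)=e^{itv_Q}$, where $v_Q$ is the logarithm of $|\iota(x)/x|$ at $x=|Q+a|^2$. Expanding $|Q|^2+2Q\cdot a+|a|^2$ gives
$$v_Q=\frac{\xi\cdot(Q+a)}{|Q+a|^2}+O(|Q+a|^{-2}),\qquad\xi=2(\operatorname{Re}\iota a-a)\ne0.$$

**Step 2: cancellation in shells.** Let $1\le R\le T$, let $B\subset\{Q:R\le|Q+a|<2R\}$, and let $|c_Q|\le R^{-d}$. We claim that
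$$\frac1T\int_0^T\Big|\sum_{Q\in B}c_Qe^{itv_Q}\Big|^2dt\ll R^{-1}+(R/T)^{1/2}.\tag{A.1}$$
The inversion $y\mapsto y/|y|^2$ is bi-Lipschitz on $\frac12\le|y|\le3$. So the part of this annulus on which $\xi\cdot y/|y|^2$ lies in a given interval of length $\eta$ has volume $O(\eta)$. Place cubes of side $1/R$ around the points $(Q+a)/R$. It follows that for each $Q$, at most $O\{(\eta+R^{-1})R^d\}$ points $Q'\in B$ satisfy $|v_Q-v_{Q'}|\le\eta/R$.

For every other pair, the mean of $e^{it(v_Q-v_{Q'})}$ is at most $2R/(T\eta)$ in modulus. Taking $\eta=(R/T)^{1/2}$ proves (A.1).

Expand $(|Q+a|/R)^{-w}$ as a power series in $w$ and apply (A.1) to each coefficient. This gives
$$\frac1T\int_0^T\sup_{|w|\le1}\Big|R^w\sum_{Q\in B}e^{itv_Q}|Q+a|^{-d-w}\Big|\,dt\ll R^{-1/2}+(R/T)^{1/4}.\tag{A.2}$$

**Step 3: the initial terms.** Put
$$A_R(t)=\sum_{|Q+a|<R}e^{itv_Q}|Q+a|^{-d}.$$
Then $|A_R'|\le C_0:=\sum_Q|v_Q||Q+a|^{-d}<\infty$.

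Let $\mathcal G$ be the closure of the flow $t\mapsto(e^{itv_Q})_Q$ in the product of circles. This is a compact group, and the flow is equidistributed for its Haar measure. Regard $A_R$ as a continuous function on $\mathcal G$. By (A.1) with $T\to\infty$, it converges in $L^2(\mathcal G)$ to a function $A$ as $R\to\infty$.

The Fourier coefficients of $A$ are nonnegative and have infinite sum. Hence $A$ is essentially unbounded. Otherwise, integration against a positive definite approximate identity would bound that sum by $\|A\|_\infty$.

Choose $\varrho>3$ such that $E=\{|A|<\varrho-2\}$ has positive measure. The set $E'=\{|A|>\varrho+2\}$ also has positive measure. The measure of the intersection of $E$ with a translate of $E'$ is continuous in the translation and has positive integral. It is therefore positive for some translation along the flow.

By $L^2$ convergence and equidistribution, there are consequently $u^*>0$ and $p_0>0$ with the following property. For all large $R$, the set of $t>0$ with
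$$|A_R(t)|<\varrho-1,\qquad|A_R(t+u^*)|>\varrho+1\tag{A.3}$$
has lower density at least $p_0$.

**Step 4: the remaining terms.** Let $\varepsilon=\theta-d\downarrow0$, and let $\sigma_d$ be the area of the unit sphere. Define $T$ by $\sigma_dT^{-\varepsilon}/\varepsilon=\varrho$, so that $\varepsilon\log T\to\infty$. Put
$$y^*=2\pi+C_0u^*+1,\qquad w=\varepsilon+iy/\log T,\quad|y|\le y^*.$$
For $0\le t\le T$ we have $e^{itv_Q}=1+O(T/|Q+a|)$. Comparison with an integral gives
$$\sum_{|Q+a|\ge T}e^{itv_Q}|Q+a|^{-d-w}=\frac{\sigma_dT^{-w}}w+O(T^{-\varepsilon})=\varrho e^{-iy}+o(1).$$

Next consider the sum over $R\le|Q+a|<T$. Applying (A.2) on dyadic shells shows that its supremum over $y$ has mean $O(R^{-1/2}+T^{-\varepsilon})$ over $t\in[0,T]$.

Replacing $t$ by $t+u$ with $0\le u\le u^*$ changes the sum over $|Q+a|\ge R$ by $O(u^*/R)$. For fixed $R$, the sum over $|Q+a|<R$ is then $A_R(t+u)+o(1)$.

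Fix $R$ large and use Markov's inequality. For every sufficiently small $\varepsilon$, we obtain $t\in[0,T]$ that satisfies (A.3) and for which
$$H(u,y):=\zeta_{a,\chi_{t+u}}(d+w)-\varrho e^{-iy}$$
obeys $|H(u,y)-A_R(t+u)|\le\frac12$ on $[0,u^*]\times[-y^*,y^*]$.

**Step 5: a zero.** Let $u_0$ be the last point of $[0,u^*]$ with $|A_R(t+u_0)|=\varrho-1$. On $[u_0,u^*]\times[-y^*,y^*]$, the function $-H/\varrho$ has a continuous logarithm whose imaginary part is at most $2\pi+C_0u^*$ in modulus.

The real part of $\log(-H/\varrho)+iy$ is negative at $u=u_0$ and positive at $u=u^*$. Its imaginary part has the sign of $y$ at $y=\pm y^*$. By the Poincaré–Miranda theorem it vanishes somewhere, and there $\zeta_{a,\chi_{t+u}}(d+w)=0$. ∎

### A.2. Rational shifts

Write $a=b/q$ with $\gcd(q,b_1,\dots,b_d)=1$. Set $\rho=1$ if $q$ is odd, $\rho=4$ if $q\equiv2\pmod4$ and all $b_j$ are odd, and $\rho=2$ otherwise. Then
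$$|qQ+b|^2=|b|^2+\rho q\,N(Q),\qquad N(Q)=\sum_j(qQ_j^2+2b_jQ_j)/\rho\in\mathbb Z.$$
Define
$$N_0=\gcd(|b|^2,\rho q),\qquad\kappa=\rho q/N_0,\qquad P(Q)=|qQ+b|^2/N_0=P(0)+\kappa N(Q).$$
Thus $P(0)$ is the minimum of $P$ and is coprime to $\kappa$. The polynomial $2P$ has integer coefficients, and every prime factor of $\kappa N_0$ divides $q$.

Let $r(n)=\#\{Q:P(Q)=n\}$ and $L=-\log(\theta-d)$. Let $X$ be Haar distributed on $\prod_p\mathbb Z_p^d$, where $p$ runs over the primes.

**Lemma 3.** *If $p\mid q$, then $N(X)$ is uniform on $\mathbb Z_p$. For every prime $p$, the function $\Phi_p(z)=\mathbb E\,z^{\operatorname{ord}_pP(X)}$ has no zero in $|z|\le1$.*

*Proof.* Let $p\mid q$ and choose $j$ with $p\nmid b_j$. If $p$ is odd or $4\mid q$, the $j$th summand of $N$ is an isometry of $\mathbb Z_p$.

Suppose instead that $p=2$ and $q\equiv2\pmod4$. The map $x\mapsto(qx^2+2b_jx)/4$ sends the uniform law on each parity class to the uniform law on $\mathbb Z_2$. This settles the case $\rho=4$. When $\rho=2$, the $j$th summand is uniform on $2\mathbb Z_2$, and a summand with even $b_i$ has uniform parity. This proves the first claim. It follows that for $p\mid q$, the function $\Phi_p$ is $1$ or $(p-1)/(p-z)$.

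If $p\nmid q$, then $qX+b$ is uniform on $\mathbb Z_p^d$. The probability that $p\mid P(X)$ is at most $2/p$ for $p\ge5$. For $p=3$ it equals $\{1+2\cdot3^{-d/2}\cos(\pi d/2)\}/3\le11/27$. In both cases the constant term of $\Phi_p$ exceeds $\frac12$.

For $p=2\nmid q$ the constant term is $\frac12$, and the coefficients of $z^2$ and $z^4$ are positive. A zero would then require $z^2=z^4=-1$, which is impossible. ∎

For a set $\mathcal S$ of primes, let $\mathcal S_j$ consist of the products of $j$ members of $\mathcal S$, repetitions allowed. Put
$$F_j=\sum_{n\in\mathcal S_j}r(n)n^{-\theta/2},\qquad\text{so that }F_0=r(1).$$

**Lemma 4.** *If $\theta$ is sufficiently close to $d$ and is not critical, then $P(0)=1$, and for every $\mathcal S$,*
$$\Big|\frac{F_2}{F_0}-\frac{F_1^2}{2F_0^2}\Big|\le CL.\tag{A.4}$$
*For $d=1$ the same bound holds with $F_2,F_4$ in place of $F_1,F_2$.*

*Proof.* Consider
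$$D((z_p)_p)=\sum_QP(Q)^{-\theta/2}\prod_pz_p^{\operatorname{ord}_pP(Q)}.$$
This function is continuous on the product of closed unit discs and holomorphic in each variable. Since $\theta$ is not critical, it has no zero with all $|z_p|=1$.

Let $D_p(z)$ be its value when $z_p=z$ and the other variables equal $1$. We claim that, for $\theta$ close to $d$, no $D_p$ vanishes on the closed disc.

As $\theta\downarrow d$, the normalized weights $P(Q)^{-\theta/2}$ equidistribute over residue classes. Hence $D_p/D_p(1)\to\Phi_p$ uniformly, and Lemma 3 handles any finite set of primes.

For $p\nmid2q$, a dyadic shell of radius $R$ contains $O(R^d/p+R^{d-1})$ points with $p\mid P(Q)$. These points carry a fraction $O(1/p+\theta-d)$ of the total weight. The fraction is below $\frac12$ for all large $p$ when $\theta$ is close to $d$, which proves the claim.

We show by induction that $D\ne0$ when the first $j$ variables lie in the closed disc and the rest lie on the circle. Given this for $j-1$, the winding number in the $j$th variable is a continuous function on a connected set. By the claim it is zero, and the argument principle gives the assertion for $j$.

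Now put $z_p=z\mathbf 1_{\{p\in\mathcal S\}}$ for the first $j$ primes and $z_p=1$ for the rest, and let $j\to\infty$. By Hurwitz's theorem, $F(z)=\sum_iF_iz^i$ is either zero-free in $|z|<1$ or identically zero.

When $\mathcal S$ contains all primes, $F(1)>0$, and so $F_0=r(1)\ne0$. Hence $P(0)=1$, and $F$ is zero-free for every $\mathcal S$.

We have $\operatorname{Re}\log(F/F_0)\le L+O(1)$. Carathéodory's inequality bounds each Taylor coefficient of $\log(F/F_0)$ by twice this quantity, and the coefficient of $z^2$ gives (A.4). For $d=1$ the values of $P$ are squares, so the same argument applies to $F(\sqrt z)$. ∎

Define
$$\delta_p=\frac{\mathbb P\{p\nmid P(X)\}}{1-1/p},\qquad\Lambda_M=M\,\mathbb P\{P(X)\equiv1\bmod M\}\prod_{p\nmid M}\delta_p,\qquad V=\frac{\pi^{d/2}|a|^d}{\Gamma(d/2)}.$$

**Lemma 5.** *Let $d\ge3$ and $P(0)=1$. Fix $M\ge1$ and let $\mathcal S=\{p:p\equiv1\bmod M\}$. Then, as $\theta\downarrow d$,*
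$$F_j=\{V\Lambda_M+o(1)\}\frac{L^j}{j!\,\varphi(M)^j},\qquad j=1,2.$$

*Proof.* The first part is a mean-square version of the classical circle method; see Iwaniec and Kowalski (2004, Chapter 20). Write $\mathrm e(\alpha)=e^{2\pi i\alpha}$, and let $\sum^*$ run over reduced residues. Put
$$S(u/k)=\mathbb E\,\mathrm e\{uP(X)/k\},\qquad\mathfrak S_R(n)=\sum_{k\le R}\ \sideset{}{^*}\sum_{u\bmod k}S(u/k)\,\mathrm e(-un/k).$$
We show that for $x=2^i$ and $R=i^3$,
$$\sum_{x\le n<2x}\Big|\frac{r(n)}{Vn^{d/2-1}}-\mathfrak S_R(n)\Big|^2\ll\frac xR.\tag{A.5}$$

Let $\Theta(\alpha)=\sum_nr(n)e^{-n/x}\mathrm e(n\alpha)$. Define $\Theta_R$ in the same way with $Vn^{d/2-1}\mathfrak S_R(n)$ in place of $r(n)$. By Dirichlet's approximation theorem, $\alpha=u/k+\eta$ with $u/k$ reduced, $k\le\sqrt x$ and $|\eta|\le1/(k\sqrt x)$. Put $z=1/x-2\pi i\eta$.

The function $Q\mapsto\mathrm e\{uP(Q)/k\}$ has period $2k$ in each coordinate. Its finite Fourier coefficients are products of normalized quadratic Gauss sums, and so are $O(k^{-d/2})$. In particular $S(u/k)\ll k^{-d/2}$. Since $P(Q)=|Q+a|^2/|a|^2$, Poisson summation gives
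$$\Theta(\alpha)=S(u/k)\,(\pi|a|^2/z)^{d/2}+O(x^{d/4}).$$
To check the error, note that $y=1/(xk^2|z|^2)\ge1/(1+4\pi^2)$. The non-zero dual frequencies contribute $O\{(xy)^{d/4}e^{-c_1y}\}$ for some $c_1>0$.

Poisson summation also gives
$$V\sum_{n\ge1}n^{d/2-1}e^{-nz}=(\pi|a|^2/z)^{d/2}+O(1),\qquad|\operatorname{Im}z|\le\pi.$$
For large $x$, every other fraction with denominator at most $R$ is at distance at least $1/(2R\sqrt x)$ from $\alpha$. Therefore
$$|\Theta(\alpha)-\Theta_R(\alpha)|\ll R^{2+d/2}x^{d/4}+\mathbf 1_{\{k>R\}}(k|z|)^{-d/2}.$$
Consequently
$$\int_0^1|\Theta-\Theta_R|^2\ll R^{4+d}x^{d/2}+x^{d-1}\sum_{k>R}k^{1-d}\ll x^{d-1}/R.$$
Parseval's identity now yields (A.5).

Put $w=1+(\theta-d)/2$ and $n_k=2^{\lceil k^{1/3}\rceil}$. By Cauchy–Schwarz, the errors in (A.5) contribute $O(\sum_ii^{-3/2})=O(1)$ to $F_j$. Hence
$$F_j=V\sum_k\ \sideset{}{^*}\sum_{u\bmod k}S(u/k)\,\Sigma_j(u/k)+O(1),\tag{A.6}$$
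where
$$\Sigma_j(u/k)=\sum_{n\in\mathcal S_j,\ n\ge n_k}\mathrm e(-un/k)\,n^{-w}.$$

Let $U$ be independent of $X$ and uniform on the units of $\prod_p\mathbb Z_p$ that are $1$ modulo $M$. Put $\hat U(\alpha)=\mathbb E\,\mathrm e(-\alpha U)$. Expand the congruence in characters modulo $M$. Each resulting term is zero, or is a Gauss sum of modulus at most $\sqrt M$ divided by $\varphi(k)$. Thus, for reduced $u/k$,
$$\hat U(u/k)\ll_M1/\varphi(k)\ll k^{-3/4}.$$

If $y\ge n_k^{1/2}$, then $k\ll(\log y)^3$. The Siegel–Walfisz theorem and partial summation give, uniformly in integers $v$ and in $1<w\le2$,
$$\sum_{p\in\mathcal S,\ p\ge y}\mathrm e(-vp/k)\,p^{-w}=\hat U(v/k)\sum_{p\in\mathcal S,\ p\ge y}p^{-w}+O_M(1/k).$$
For $j=1$, apply this with $y=n_k$. For $j=2$, write $n=lp$ with primes $l\le p$, and take $v=ul$ and $y=\max(l,n_k/l)$.

If $l\nmid k$, then $\hat U(ul/k)=\hat U(u/k)$. The primes $l\mid k$ contribute $\ll L\sum_{l\mid k}l^{-1}(l/k)^{3/4}\ll Lk^{-2/3}$. We conclude that
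$$\Sigma_j(u/k)\ll_Mk^{-2/3}L^j,\qquad\frac{\Sigma_j(u/k)}{L^j}\to\frac{\hat U(u/k)}{j!\,\varphi(M)^j}\quad\text{for fixed }k.$$
Since $\sum_kk^{1-d/2-2/3}<\infty$, dominated convergence applies in (A.6).

It remains to identify the absolutely convergent series $\sum_k\sum_u^*S(u/k)\hat U(u/k)$. For a multiple $K$ of $M$, its terms with $k\mid K$ sum to
$$K\,\mathbb P\{P(X)\equiv U\bmod K\}=M\,\mathbb P\{P(X)\equiv1\bmod M\}\prod_{p\mid K,\ p\nmid M}\delta_p.$$
Letting $K$ run through the factorials gives $\Lambda_M$. ∎

### A.3. The Euler products

**Lemma 6.** *If $a$ is in Table 1, then $\zeta_a(s)\ne0$ for $\operatorname{Re}s>d$.*

*Proof.* For $d=1$ or $2$, identify $\mathbb Z^d$ with $\mathcal O=\mathbb Z$ or $\mathbb Z[i]$. Up to symmetry the entries of the table are $a=1/\varpi$, where
$$\varpi\in\{2,3,4,6\}\quad(d=1),\qquad\varpi\in\{2,\ 1+i,\ 2+2i,\ 2+i,\ 3+i\}\quad(d=2).\tag{A.7}$$
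In each case the units of $\mathcal O$ cover $(\mathcal O/\varpi)^\times$. So every ideal coprime to $\varpi$ has the same positive number of generators congruent to $1$. Hence $\zeta_a(s)$ is a constant multiple of
$$|\varpi|^s\prod_{\mathfrak p\nmid\varpi}(1-N\mathfrak p^{-s/d})^{-1}.$$

For $d\ge4$, put $w=s/2$. Let $\chi_4$ be the non-principal character modulo 4, and write $\zeta_o(w)=(1-2^{-w})\zeta(w)$. Let $\vartheta_2(y)=\sum_{n\in\mathbb Z}y^{(n+1/2)^2}$ and $\vartheta_3(y)=\sum_{n\in\mathbb Z}y^{n^2}$. The classical Lambert series of Jacobi (1829), see also Zucker (1974), give the following.

| $\sum_Qy^{\lvert Q+a\rvert^2}$ | Lambert series | $\zeta_a(2w)$ |
|---|---|---|
| $\vartheta_2^4$ | $16\sum_{n\text{ odd}}ny^n/(1-y^{2n})$ | $16\,\zeta_o(w-1)\zeta_o(w)$ |
| $\vartheta_2^2\vartheta_3^4$ | $4\sum_{n\text{ odd}}n^2y^{n/2}/(1+y^n)$ | $2^{w+2}\zeta_o(w-2)L(w,\chi_4)$ |
| $\vartheta_2^4\vartheta_3^2$ | $16\sum_nn^2y^n/(1+y^{2n})$ | $16\,\zeta(w-2)L(w,\chi_4)$ |
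| $\vartheta_2^8$ | $256\sum_nn^3y^{2n}/(1-y^{4n})$ | $2^{8-w}\zeta(w-3)\zeta_o(w)$ |

The other entries with denominator 2 or 4 reduce to these, up to a constant factor and a replacement of $y$ by a power of $y$. The reduction uses
$$\sum_ny^{(n+1/4)^2}=\tfrac12\vartheta_2(y^{1/4}),\qquad\vartheta_2(y)\vartheta_3(y)=\tfrac12\vartheta_2(y^{1/2})^2.$$
For example, $(\frac12,\frac14,\frac14,\frac14,\frac14,0)$ has theta series $\frac18(\vartheta_2^4\vartheta_3^2)(y^{1/2})$.

Two entries remain. Let $S(w)$ be the sum of $|x|^{-2w}$, either over all non-zero $x\in\mathbb Z^4$ or over those with odd coordinates. By Jacobi's formulas it equals
$$8(1-4^{1-w})\zeta(w)\zeta(w-1)\qquad\text{or}\qquad16\cdot4^{-w}\zeta_o(w)\zeta_o(w-1),$$
respectively. In both cases, the vectors with $3\mid|x|^2$ and $x\not\equiv0\pmod3$ contribute $4\cdot3^{-w}(1-3^{-w})S(w)$. They fill 32 classes modulo 3, on which signed permutations act transitively. Dividing by 32 and rescaling gives
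$$\zeta_a(2w)=\begin{cases}(3^w-1)(1-4^{1-w})\,\zeta(w)\zeta(w-1),&a=(\frac13,\frac13,\frac13,0),\\[2pt]2(3^w-1)\,\zeta_o(w)\zeta_o(w-1),&a=(\frac12,\frac16,\frac16,\frac16).\end{cases}$$
None of these products vanishes for $\operatorname{Re}w>d/2$. ∎

## Appendix B. Proofs of Theorems in Section 3

Put
$$c_m(f)=\frac{s_m(\mu)}{g_\theta(\mu)}=\frac{(2\pi m)^\theta}{\zeta_a(\theta)}\sum_Qf\{2\pi m(Q+a)\}.\tag{B.1}$$

**Lemma 7.** *If $f\in\mathcal F_\theta$, then $\hat c-c_m(f)\to0$ in mean square. If $f,f'\in\mathcal F_\theta$, the total variation distance between the two laws of $\mathbf D_m$ is at most*
$$C(mh)^{d/2}\{h\log m+|c_m(f)-c_m(f')|\}.$$

*Proof.* Distances in frequency are taken modulo $2\pi$. Choose $i$ with $\mu_i\ne0$, and $\beta\in(0,1)$ with $\beta\ge\theta-4\tau$. By (C), $s_m(\lambda)\le C|\lambda|^{-\beta}$ and $s_m(\mu)\asymp1$. By (B), $s_m$ is Lipschitz near $\mu$, uniformly for large $m$. Hence
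$$|s_m(\lambda)-s_m(\mu)|\le C\sum_j|\lambda_j-\mu_j|+C|\lambda_i|^{-\beta}\mathbf 1_{\{|\lambda_i|<\mu_i/2\}}.$$

The functions $e_K(\lambda)=(2\pi m)^{-d/2}\sum_{n\in T_m}e^{in\cdot(\lambda-\omega_K)}$, $K\in\mathcal K$, are orthonormal tensor products. Let $\psi$ be a unit vector in their span, and integrate $|\psi|^2$ over all coordinates except $\lambda_j$. By Cauchy–Schwarz, the resulting marginal density is at most a sum of $O(mh)$ Fejér kernels centered within $2h$ of $\mu_j$. It is thus at most $Ch/|\lambda_j-\mu_j|^2$ when $|\lambda_j-\mu_j|\ge3h$. Therefore
$$\int|s_m(\lambda)-s_m(\mu)|\,|\psi(\lambda)|^2\,d\lambda\le Ch\log m.\tag{B.2}$$
Since $s_m$ is even, the same bound holds for the frequencies $-\omega_K$.

Let $\mathcal V\subset\mathbb R^{T_m}$ be spanned by the sines and cosines with frequencies $\omega_K$. The window is a function of the orthogonal projection of $(2\pi)^{-d/2}m^{(\theta-d)/2}Y$ onto $\mathcal V$. Let $\Sigma$ be the covariance of this projection. Split a unit vector of $\mathcal V$ into two orthogonal parts, with frequencies among the $\omega_K$ and among the $-\omega_K$. Then (B.2) gives
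$$\|\Sigma-s_m(\mu)I\|_{\rm op}\le Ch\log m.$$

Taking $\psi=e_K$ in (B.2) shows that $\mathbb E\hat c=c_m(f)+O(h\log m)$. Also, $\hat c$ is a quadratic form in the projection whose matrix has squared Hilbert–Schmidt norm $O(1/|\mathcal K|)$. Hence $\operatorname{var}\hat c\to0$.

Finally, $\Sigma$ and its counterpart $\Sigma'$ under $f'$ have eigenvalues bounded above and away from zero. The Kullback–Leibler divergence is therefore at most $C\dim(\mathcal V)\|\Sigma-\Sigma'\|_{\rm op}^2$. Since $\dim\mathcal V=O\{(mh)^d\}$, Pinsker's inequality completes the proof. ∎

*Proof of Theorem 1.* (a) By Lemma 7, $\hat c\xrightarrow{p}c$ is equivalent to $c_m(f)\to c$. Define
$$\phi(u)=e^{\theta u}f(e^u,0,\dots,0)-c,\qquad y_Q=\log(2\pi|Q+a|),\qquad p_Q=\frac{|Q+a|^{-\theta}}{\zeta_a(\theta)}.$$
Then $c_m(f)-c=\sum_Qp_Q\,\phi(\log m+y_Q)$. The function $\phi$ is bounded, and it is Lipschitz for large $u$. If (1) holds, the sum tends to zero by dominated convergence.

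Conversely, suppose the sum tends to zero. By the Lipschitz property, $\sum_Qp_Q\,\phi(u+y_Q)\to0$ as $u\to\infty$ through real values. If (1) fails, the Arzelà–Ascoli theorem gives a bounded continuous limit $\phi^*\not\equiv0$ of translates $\phi(u_n+\cdot)$, with $u_n\to\infty$. It satisfies $\sum_Qp_Q\,\phi^*(u+y_Q)=0$ for all $u$.

Thus $\phi^*$ is orthogonal to every translate of the integrable function $u\mapsto\sum_Qp_Qe^{-(u-y_Q)^2}$. The Fourier transform of this function is $\zeta_a(\theta+it)$ times a nowhere vanishing factor. By Wiener's theorem its translates span a dense subspace of $L^1(\mathbb R)$. This forces $\phi^*=0$, a contradiction.

(b), (c) We have $f_t-f_0=c\epsilon\operatorname{Re}(1+|\lambda|^2)^{-(\theta+it)/2}$. Substitution in (B.1) gives $c_m(f_0)=c+O(m^{-2})$ and
$$c_m(f_t)=c+c\epsilon\operatorname{Re}\frac{(2\pi m)^{-it}\zeta_a(\theta+it)}{\zeta_a(\theta)}+O(m^{-2}).\tag{B.3}$$
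Since $\zeta_a(\theta)>0$, the values of $t$ in question are non-zero. Both statements now follow from Lemma 7, because $(mh)^{d/2}h\asymp m^{\{d-\gamma(d+2)\}/2}$. ∎

*Proof of Theorem 2.* Part (a) is Lemma 6. For part (b), suppose that non-critical exponents accumulate at $d$. By Lemma 1, it suffices to show that $a$ is in Table 1. By Lemma 2, $a$ is rational. By Lemma 4, $P(0)=1$ and (A.4) holds along a sequence $\theta\downarrow d$.

**The case $d\le2$.** Write $a=\beta/\varpi$ in lowest terms in $\mathcal O=\mathbb Z$ or $\mathbb Z[i]$. The values of $P$ are $|x|^2/|\beta|^2$ for $x\equiv\beta\pmod\varpi$. By the Chinese remainder theorem, some such $x$ is coprime to $|\beta|^2$. Since $P$ takes integer values, $\beta$ is a unit.

Thus $P$ runs through the values $|x|^2$ of the ideals $(x)$ in the identity class of $G=(\mathcal O/\varpi)^\times/\mathcal O^\times$. Each ideal occurs $F_0$ times. The theorems of Dirichlet and Hecke give, for every character $\psi$ of $G$,
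$$\sum_{\mathfrak p\nmid\varpi}\psi(\mathfrak p)N\mathfrak p^{-\theta/d}=L\,\mathbf 1_{\{\psi=1\}}+O(1).$$
Take $\mathcal S$ to be the set of all primes. For $d=2$, orthogonality of characters yields
$$F_1/F_0=L/|G|+O(1),\qquad F_2/F_0=L^2/(2|G|)+O(L).$$
For $d=1$ the same formulas hold for $F_2$ and $F_4$. Now (A.4) forces $|G|=1$. So $|(\mathcal O/\varpi)^\times|$ is at most $2$ for $d=1$ and at most $4$ for $d=2$. Up to units and conjugation, this leaves exactly the list (A.7).

**The case $d\ge3$.** Let $p\nmid2q$ and $v\not\equiv0\pmod p$. The standard count of points on a sphere over $\mathbb F_p$ gives
$$p\,\mathbb P\{P(X)\equiv v\bmod p\}=\begin{cases}1\pm p^{(1-d)/2},&d\text{ odd},\\[2pt]1-\chi_4(p)^\ell p^{-\ell},&d=2\ell.\end{cases}$$
For odd $d$, each sign occurs for half of the values $v$. Hence $\delta_p=1$ for odd $d$, and $\delta_p=1-\chi_4(p)^\ell p^{-\ell}$ for $d=2\ell$. Together with $P(0)=1$, this shows that every $\Lambda_M$ is positive.

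Lemma 5 and (A.4) give $V\Lambda_M/F_0=(V\Lambda_M/F_0)^2$. Therefore
$$V\Lambda_M=r(1)\qquad\text{for every }M.\tag{B.4}$$
Comparing $M=1$ with a prime $M\nmid2q$ shows that $d=2\ell$ is even. Since $P\equiv1\pmod\kappa$, we have $\Lambda_\kappa=\varphi(\kappa)\Lambda_1$, and so $\kappa\in\{1,2\}$. Lemma 3 and its proof now give $\delta_2=\kappa$, and $\delta_p=1$ for odd $p\mid q$.

We next make (B.4) explicit for $M=1$. Let $\nu$ be the number of coordinates of $a$ equal to $\frac12$, so that $r(1)=2^\nu$. Write $q=2^\alpha q'$ with $q'$ odd, and put
$$x=\frac{\rho}{\kappa2^\alpha},\qquad I=q'^{\,\ell}\prod_{p\mid q'}\{1-\chi_4(p)^\ell p^{-\ell}\}\in\mathbb Z.$$
Then $|a|^2=x/q'$. Euler's formula states that
$$\sum_{n\text{ odd}}\frac{\chi_4(n)^\ell}{n^\ell}=\frac{E_{\ell-1}\,\pi^\ell}{2^{\ell+1}(\ell-1)!},\qquad\text{where }\sec y+\tan y=\sum_{n\ge0}E_n\frac{y^n}{n!}.$$
The $E_n$ are positive integers, with $E_1=E_2=1$ and $E_3=2$. For $\ell\ge5$ the series on the left exceeds $0.99$, which gives $E_{\ell-1}>2^{\ell-3}$. Equation (B.4) becomes
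$$2^\nu E_{\ell-1}\,I=2^{\ell+1}\kappa\,x^\ell.\tag{B.5}$$

Here $x$ is an integer power of 2, and $x\le2$. If $x=2$, then $\rho=4$ and $\kappa=1$. In that case all $b_j$ are odd and $8$ divides $|b|^2=4q$, so $8\mid d$. If $\alpha\ge2$, then $x\le2^{1-\alpha}$.

By (B.5), $I$ is a power of 2. So $q'$ is squarefree, and $p^\ell-\chi_4(p)^\ell$ is a power of 2 for each $p\mid q'$. For odd $\ell\ge3$ this is impossible, because the quotient by $p-\chi_4(p)$ is odd and exceeds one. For even $\ell$, factoring $p^\ell-1$ forces $p^{\ell/2}=3$. Hence either $q'=1$, or $q'=3$ and $d=4$.

Suppose $q'=3$ and $d=4$. Then $I=8$ and $2^\nu=\kappa x^2$. As $x\ne2$, we get $x=1$ and $\alpha\le1$. So $6a$ is an integer vector of squared length 12, namely $(2,2,2,0)$ or $(3,1,1,1)$.

Suppose $q'=1$. Then $I=1$ and $|a|^2=x$, and there are four possibilities.

- If $x=2$, then $q=2$ and $\rho=4$, so $a=\frac12\mathbf 1_8$.
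- If $x=1$, then $q=2$ and $\nu=4$. Either $a=\frac12\mathbf 1_4$, or $d>4$ and $\kappa=1$. In the latter case $E_{\ell-1}=2^{\ell-3}$, so $d=6$ or $8$.
- If $x=\frac12$, then $2^\nu E_{\ell-1}=2\kappa$ and $q\le4$.
  - For $q=2$ we have $\nu=\kappa=2$, so $E_{\ell-1}=1$ and $d=4$ or $6$.
  - For $q=4$ we have $\kappa=1$ and $|b|^2=8$. If $\nu=0$, then $E_{\ell-1}=2$ and $a=\frac14\mathbf 1_8$. If $\nu=1$, then $E_{\ell-1}=1$ and $b$ has five non-zero coordinates, so $a=(\frac12,\frac14,\frac14,\frac14,\frac14,0)$.
- If $x\le\frac14$, the right side of (B.5) is at most $2^{2-\ell}$. This forces $\ell=2$, $\kappa=2$, $x=\frac14$ and $\nu=0$. Hence $q=4$ and $a=\frac14\mathbf 1_4$.

In every case $a$ is in Table 1. ∎

*Proof of Theorem 3.* The function $\zeta_a$ has countably many zeros in $\operatorname{Re}s>d$. For each such zero $s_0$, the map $a'\mapsto\zeta_{a'}(s_0)$ is real analytic on $(0,\frac12)^d$. It is unbounded as $a'\to0$, so it vanishes only on a null set. Thus, for almost every $a'$, the functions $\zeta_a$ and $\zeta_{a'}$ have no common zero in this half-plane.

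Repeat the proof of Theorem 1(a) with the same limit $\phi^*$ for both frequencies. It is orthogonal to the translates of two integrable functions whose Fourier transforms have no common zero. Wiener's theorem again gives $\phi^*=0$, so (1) holds. ∎
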